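# Superlinear Robust Sparse Recovery with an Optimal Number of Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**—A sparse signal can be separated from outliers in its measurements when the sensing matrix has the Double Null Space Property (DNSP). Yang et al. proved that a projected generalized gradient method, started close enough to the solution, reaches accuracy $\varepsilon$ with $O(n/\varepsilon)$ projections, where $n$ is the total length of signal and noise. Restarted methods converge linearly. We show that the best possible convergence is superlinear, and we determine its order. For every fixed DNSP constant $\gamma<1$ and $\varepsilon\ge 2^{-n}$, a deterministic algorithm needs only $O(n^{1/3}\log^{2/3}(1/\varepsilon))$ projections. It starts anywhere and is stable under approximate sparsity. A matching lower bound holds for randomized algorithms. For $k$-sparse signals and outliers, a bounded compression ratio, and $\gamma$ bounded away from one, the optimal number of projections has order $\min\{k,(\gamma^2n\log^2(1/\varepsilon))^{1/3}\}$.

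**Index Terms**—Compressed sensing, impulsive noise, null space property, superlinear convergence, oracle complexity

## I. INTRODUCTION

Let a signal $x\in\mathbb R^N$ be observed through
$$y=Ax+e,$$
where $A\in\mathbb R^{M\times N}$. The signal is nearly sparse, and the noise $e$ is impulsive: a few of its entries are arbitrary and the others are small. Failed sensors and damaged pixels produce noise of this kind. It is then natural to estimate both vectors by solving
$$\min_{\tilde x,\tilde e}\ \lambda F(\tilde x)+G(\tilde e)\quad\text{s.t.}\quad y=A\tilde x+\tilde e,\tag{1}$$
with sparsity-inducing penalties $F$ and $G$.

Projected methods for (1) use the matrix in one way only, namely to project a point onto the constraint set. We ask how many such projections recovery requires. Below, $n=N+M$, and $L=\log(1/\varepsilon)$ for a relative accuracy $\varepsilon$.

### A. Prior Work

Building on [2], Yang et al. [1] introduced the DNSP and the Robust Projected Generalized Gradient (RPGG) algorithm for weakly convex penalties. Their main convergence result [1, Theorem 3] gives $O(n/\varepsilon)$ projections. It requires an initial error that is small compared with the reciprocal of the weak convexity parameters.

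Sharpness of the objective yields linear convergence. Geometrically decreasing steps give $O(nL)$ projections locally [3]. Restarted Nesterov smoothing gives $O(\sqrt n\,L)$ globally under the null space property [4], and related schemes handle noise [5], [6]. Nearly dimension-free rates are known under additional conditioning assumptions [7]. Reweighted least squares converges linearly, and locally superlinearly in its nonconvex form [8], [9], but it solves a new weighted system at every step.

Recent work has improved on classical acceleration over $\ell_1$ balls. Karmarkar, O'Carroll and Sidford [10] solve $\ell_2$-$\ell_1$ games with $\tilde O(\varepsilon^{-2/3})$ matrix-vector products. Ouyang [11] minimizes quadratics at the rate $O(T^{-3})$, and [12], [13] treat smooth convex functions. Halving an $\ell_1$ error calls for a residual about $\sqrt n$ times smaller than that error, so restarting these methods points to about $n^{1/3}L$ projections. We take this as the benchmark and do not claim the cube root of $n$ as new.

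For linear systems with condition number $\kappa$, randomized algorithms need $\Omega(\kappa L)$ products [14]. The dimension in that result is a high power of $\kappa$. A bound in linear dimension, for constant accuracy and with logarithmic losses, appears in [15].

**TABLE I.** Projections for exactly sparse data, equal penalties, fixed $\gamma<1$ and $L\le n$.

| Method | Projections | Error norm | Initial point |
|---|---|---|---|
| RPGG [1] | $n/\varepsilon$ | $\ell_2$ | local |
| Geometric steps [3] | $nL$ | $\ell_2$ | local |
| Restarted smoothing [4] | $n^{1/2}L$ | $\ell_1$ | any |
| Benchmark suggested by [10], [11] | $n^{1/3}L$ | $\ell_1$ | any |
| **Theorem 1, optimal by Theorem 2** | $n^{1/3}L^{2/3}$ | $\ell_1$ | any |

Restart analyses charge the same price for every halving of the error. We show that the DNSP prevents many halvings from all being expensive.

### B. Main Contribution

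1) We extend the null space inequality from a single error vector to a sequence of errors. Many of these errors can be large only if they are large on the same coordinates.

2) We propose the Robust Orthogonal Residual (ROR) algorithm, which pays for such coordinates once. For fixed $\gamma$, equal penalties and a budget of $T\le n$ projections, its relative error is $O(\exp(-cT^{3/2}/\sqrt n))$ down to the noise level. Its hypotheses are weaker than those of [1, Theorem 3].

3) We prove a matching randomized lower bound. This determines the joint dependence on dimension, sparsity, accuracy and $\gamma$, for $\gamma$ bounded away from one, with no logarithmic gap.

### C. Organization

Section II fixes the setting, and Section III derives two consequences of the DNSP. Section IV presents ROR and its guarantee. Section V establishes optimality, and Section VI concludes. The appendices contain the proofs.

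## II. PRELIMINARIES

### A. Notations

Write $z=[x;e]$, $\hat A=[A\ I]$, $P=\hat A^\dagger\hat A$ and $b=\hat A^\dagger y=Pz$. The projection onto the constraint set of (1) is $w\mapsto w-Pw+b$. Accordingly, one *projection* means one multiplication by $P$. Computing $b=P[0;y]$, or a column $P_i$ of $P$, costs one projection.

The vector $v_S$ agrees with $v$ on $S$ and vanishes elsewhere, and $t_+=\max\{t,0\}$. The set $\Lambda$ indexes the $k_1$ largest entries of $x$ and the $k_2$ largest entries of $e$, in magnitude.

### B. Weakly Convex Sparsity-Inducing Penalty

**Definition 1** ([1], [2]). A Weakly Convex Sparsity-Inducing Penalty (WCSIP) is a function $F(v)=\sum_if(v_i)$ in which $f$ is even, weakly convex and not identically zero, $f(0)=0$, and on $(0,\infty)$ the function $f(t)$ is non-decreasing while $f(t)/t$ is non-increasing.

The slope $\lim_{t\downarrow0}f(t)/t$ is positive and finite [2]. Let $\alpha_1,\alpha_2$ be the slopes of $F,G$. Give the signal coordinates the weight $\omega_i=\alpha_1/\min(\alpha_1,\alpha_2)$ and the noise coordinates the weight $\omega_i=\alpha_2/\min(\alpha_1,\alpha_2)$. Put
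$$\|v\|_\omega=\sum_i\omega_i|v_i|\ \ge\|v\|_1,\qquad \sigma=\|z_{\Lambda^c}\|_\omega .$$

### C. Double Null Space Property

**Definition 2** ([1]). The matrix $\hat A$ has the DNSP of order $(k_1,k_2)$ with constant $\gamma$ if
$$F(u_{S_1})+G(v_{S_2})\le\gamma\big(F(u_{S_1^c})+G(v_{S_2^c})\big)$$
whenever $Au+v=0$, $|S_1|\le k_1$ and $|S_2|\le k_2$.

For $0<\gamma<1$ define
$$\mu=1-\gamma,\qquad \Omega=\sum_{i\in\Lambda}\omega_i^2+\gamma^2\sum_{i\notin\Lambda}\omega_i^2,\qquad \chi=\Omega/\mu^2 .$$
If $\alpha_1=\alpha_2$, then $\|\cdot\|_\omega=\|\cdot\|_1$ and $\chi\le(k_1+k_2+\gamma^2n)/\mu^2$.

### D. Robust Projected Generalized Gradient Algorithm

RPGG alternates a generalized gradient step of size $\kappa$ with a projection. Theorem 3 of [1] assumes $\gamma<\min(\lambda,1/\lambda)$, together with bounds on the weak convexity parameters in terms of the initial Euclidean error $r$. For $\lambda=\alpha_1=\alpha_2=1$, it shows that $O(r/(\mu\kappa))$ iterations give Euclidean error
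$$O\!\left(\frac{n\kappa}{\mu}+\frac{\sqrt n}{\mu}\,\frac{\sigma_{\max}(\hat A)}{\sigma_{\min}(\hat A)}\,\|z_{\Lambda^c}\|_2\right).\tag{2}$$

## III. THEORETICAL ANALYSIS OF ERROR SEQUENCES UNDER DNSP

In this section and the next, $\hat A$ has the DNSP with $0<\gamma<1$ for some pair of WCSIPs. The first lemma combines the passage to the tangent $\ell_1$ norm [2] with a standard dual certificate [17].

**Lemma 1.** Every $v\in\mathbb R^n$ satisfies
$$\|v_\Lambda\|_\omega\le\gamma\|v_{\Lambda^c}\|_\omega+\sqrt\Omega\,\|Pv\|_2.\tag{3}$$
Moreover, there is $u=Pu$ with $\|u\|_2^2\le\Omega$ such that, for all $w\in\mathbb R^n$,
$$\|w\|_\omega-\|z\|_\omega\ge\langle u,w-z\rangle+\mu\|(w-z)_{\Lambda^c}\|_\omega-2\sigma.\tag{4}$$

*Proof:* Given in Appendix A.

**Lemma 2.** For $v^1,\dots,v^s\in\mathbb R^n$, let $V_i=\big(\sum_j(v_i^j)^2\big)^{1/2}$. Then
$$\|V\|_\omega\le2\sum_j\|v^j_{\Lambda^c}\|_\omega+\Big(\frac{\pi\Omega}2\sum_j\|Pv^j\|_2^2\Big)^{1/2}.$$

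*Proof:* Given in Appendix B, by the classical Gaussian averaging of Marcinkiewicz and Zygmund.

For residuals of equal size, summing (3) over $s$ vectors produces a residual term proportional to $s$. In Lemma 2 that term is proportional to $\sqrt s$. This saving is the source of superlinear convergence.

## IV. ROBUST ORTHOGONAL RESIDUAL ALGORITHM

ROR maintains an affine set $\mathcal Z$ containing $z$. To *impose* a vector $g$ in the range of $P$ means to intersect $\mathcal Z$ with $\{w:\langle g,w-b\rangle=0\}$. We use a Huber function and a modification of it:
$$H(a)=\max_{|p|\le3}\Big(pa-\frac{p^2}2\Big),\qquad \tilde H(a)=\begin{cases}(|a|-\frac14)_+,&|a|\le1,\\[2pt] H(a)+\frac14,&|a|\ge1.\end{cases}$$
Both are even and convex, and $0\le\tilde H\le2H$. Also $H$ is $3$-Lipschitz and $H(a)\le a^2/2$.

**Algorithm 1 (ROR).**

*Input:* $b$, an initial point $z^0$, a radius $R>0$ and an integer $J\ge1$.

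*Set* $m=\lceil(\chi/J)^{1/3}\rceil$, $Q=mJ$, $\delta=\mu/300$, $\tau_j=2^{-j}R/(\mu Q)$, $\mathcal Z=\mathbb R^n$ and $S_{-1}=\emptyset$.

*For stages* $j=0,\dots,J-1$:

1. Let $S_j=\{i:\sum_{l<j}(z_i^{l+1}-z_i^l)^2/\tau_l^2>1\}$. Impose $P_i$ for each $i\in S_j\setminus S_{j-1}$. Set $h_i=0$ on $S_j$. Declare all other coordinates *active*, with $h_i=H$. Set $\ell=\|z^j\|_\omega$.

2. Repeat the following until $m$ points have been accepted in this stage. Find $w\in\mathcal Z$ within $1/32$ of the minimum value over $\mathcal Z$ of
$$\Psi(w)=\frac{(\|w\|_\omega-\ell)_+}{\delta\tau_j}+\sum_ih_i\Big(\frac{w_i-z^j_i}{\tau_j}\Big).$$
   - **(a)** If some active $i$ has $|w_i-z_i^j|>\frac32\tau_j$, choose one, make it inactive, set $h_i=\tilde H$ and impose $P_i$.

   Otherwise compute the residual $g=Pw-b$, impose it, and take one of three actions.
   - **(b)** If $\|g\|_2>\tau_j$, do nothing further.
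   - **(c)** If $\|g\|_2\le\tau_j$ and $\|w\|_\omega\le\ell+\delta\tau_j$, decrease $\ell$ by $\delta\tau_j$.
   - **(d)** In the remaining case, accept $w$.

3. Let $z^{j+1}$ be the mean of the $m$ accepted points.

*Output:* If the total number of projections reaches $2^{16}Q$ during stage $j$, stop and return $z^j$. Otherwise return $z^J$.

Several ingredients have precedents. Orthogonal residuals come from conjugate gradients and Craig's method [19], and paying once for a few bad directions explains superlinear convergence for linear systems [20]. Learning the operator when a step fails is central to [10], [11]. Huber smoothing with restarts is used in [4], and $\ell$ acts as in level methods [21]. The sums defining $S_j$ resemble those of AdaGrad [22], and step (a) resembles the freezing of coordinates in [23].

**Theorem 1.** Suppose that $\hat A$ has the DNSP with $0<\gamma<1$ for a pair of WCSIPs. Let $x$, $e$ and $z^0$ be arbitrary, with $\|z^0-z\|_\omega\le R$. Then ROR uses at most
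$$2^{16}\big(\chi^{1/3}J^{2/3}+J\big)$$
projections, and its output $\hat z$ satisfies
$$\|\hat z-z\|_2\le\|\hat z-z\|_\omega\le\frac{32}{1-\gamma}\max\{2^{-J}R,\ \sigma\}.\tag{5}$$

*Proof:* Given in Appendix C.

For a budget $T\le2^{17}\chi$, take $J=\lfloor(2^{-17}T)^{3/2}/\sqrt\chi\rfloor$, and return $z^0$ if $J=0$. With an absolute constant $c>0$, this gives
$$\|\hat z-z\|_\omega\le\frac{64}{1-\gamma}\max\Big\{R\exp\big(-cT^{3/2}/\sqrt\chi\big),\ \sigma\Big\}.$$

Compared with [1, Theorem 3], the condition $\gamma<\min(\lambda,1/\lambda)$ is relaxed to $\gamma<1$, and no condition links the initial error to the weak convexity. Since $\|\cdot\|_1\le\sqrt n\|\cdot\|_2$, the noise term in (5) is at most a constant times that in (2). For exactly sparse data, (4) with $w=b$ shows that $z^0=0$ and $R=\|b\|_\omega$ are admissible.

Theorem 1 counts projections. Each pass of step 2 also solves, to constant accuracy, an explicit convex program that does not involve $A$. A pass is therefore more expensive than an RPGG iteration. The constants have not been optimized, and we make no claim about practical running time.

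## V. OPTIMALITY OF THE NUMBER OF PROJECTIONS

A *projection algorithm* receives $y$, $R$ and the problem parameters, and accesses $A$ only through adaptively chosen products with $P$. It may use randomness and unlimited computation. RPGG and ROR are both of this type. In this section $F=G$ is any fixed WCSIP and $k_1=k_2=k$.

**Theorem 2.** For each $\rho\ge1$ there are $c,C>0$ with the following property. Let
$$M\le N\le\rho M,\qquad k\ge C,\qquad C\sqrt{k/n}\le\gamma<1,\qquad0<\varepsilon\le c.\tag{6}$$
Suppose that a projection algorithm uses at most $T$ projections and achieves $\|\hat z-z\|_1\le\varepsilon R$ with probability at least $1/2$, whenever $\hat A$ has the DNSP with constant $\gamma$, both $x$ and $e$ are $k$-sparse, and $\|z\|_1\le R$. Then
$$T\ge c\min\big\{k,\ (\gamma^2nL^2)^{1/3}\big\}.$$

*Proof:* Given in Appendix D.

The restriction on $\gamma$ is necessary up to its constant. Indeed, $I-P$ has trace $N\ge n/2$. Hence some sign vector $a$, supported on a set $S$ of size $k$, has $\|v\|_2^2\ge k/2$ for $v=(I-P)a$. Then $\|v_S\|_1\ge\langle a,v\rangle=\|v\|_2^2\ge\sqrt{k/(2n)}\,\|v\|_1$, which forces $\gamma\ge\sqrt{k/(2n)}$.

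**Corollary 1.** Assume (6) and $\gamma\le\gamma_0<1$. The least $T$ for which an algorithm as in Theorem 2 exists is
$$\Theta\Big(\min\big\{k,\ (\gamma^2n\log^2(1/\varepsilon))^{1/3}\big\}\Big),$$
with constants depending only on $\rho$ and $\gamma_0$.

*Proof:* Theorem 2 is the lower bound. Here $\chi\asymp\gamma^2n$, so Theorem 1 with $J=\lceil\log_2(32/(\mu\varepsilon))\rceil$ gives $O((\gamma^2nL^2)^{1/3})$ projections when $L\le\gamma^2n$. For larger $L$ the minimum equals $k$.

It remains to see that $O(k)$ projections always suffice. By the DNSP, $P$ is injective on each coordinate subspace with $2k$ signal and $2k$ noise coordinates. Almost surely the same holds for $\Gamma P$, where $\Gamma$ is a $4k\times n$ Gaussian matrix. Computing $\Gamma P$ takes $4k$ projections, and exhaustive search then recovers $z$ from $\Gamma Pz=\Gamma b$. ∎

## VI. CONCLUSION

The DNSP alone allows global, stable and superlinear recovery with the projection used by RPGG. For fixed $\gamma<1$, the exponent $T^{3/2}/\sqrt n$ is optimal up to a constant, even for randomized algorithms. We have not determined the optimal dependence on $1-\gamma$ as $\gamma\to1$, or whether the same rate is possible with iterations as cheap as those of RPGG.

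## APPENDIX A: PROOF OF LEMMA 1

Apply the DNSP to $tv$ with $Pv=0$, divide by $t$, and let $t\downarrow0$. This gives
$$\|v_\Lambda\|_\omega\le\gamma\|v_{\Lambda^c}\|_\omega\qquad(Pv=0).\tag{7}$$
For general $v$, apply (7) to $v-Pv$. The additional terms are $\|(Pv)_\Lambda\|_\omega+\gamma\|(Pv)_{\Lambda^c}\|_\omega$, which is at most $\sqrt\Omega\|Pv\|_2$ by Cauchy–Schwarz. This proves (3).

Set $u_i=\omega_i\operatorname{sgn}z_i$ on $\Lambda$. By (7), the functional $v_{\Lambda^c}\mapsto-\sum_{i\in\Lambda}u_iv_i$, for $v\in\ker P$, is well defined and bounded by $\gamma\|v_{\Lambda^c}\|_\omega$. The Hahn–Banach theorem represents it by coefficients $|u_i|\le\gamma\omega_i$, $i\notin\Lambda$. Thus $u\perp\ker P$ and $\|u\|_2^2\le\Omega$. Furthermore,
$$\|w\|_\omega\ge\langle u,w\rangle+\mu\|w_{\Lambda^c}\|_\omega,\qquad\|z\|_\omega\le\langle u,z\rangle+(1+\gamma)\sigma .$$
Subtracting and using $\|w_{\Lambda^c}\|_\omega\ge\|(w-z)_{\Lambda^c}\|_\omega-\sigma$ gives (4). ∎

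## APPENDIX B: PROOF OF LEMMA 2

Let $v=\sum_j\xi_jv^j$ with independent standard Gaussian $\xi_j$. Then $\mathbb E|v_i|=\sqrt{2/\pi}\,V_i$ and $\mathbb E\|Pv\|_2^2=\sum_j\|Pv^j\|_2^2$. Taking expectations in (3) yields
$$\|V_\Lambda\|_\omega\le\|V_{\Lambda^c}\|_\omega+\Big(\frac{\pi\Omega}2\sum_j\|Pv^j\|_2^2\Big)^{1/2}.$$
Add $\|V_{\Lambda^c}\|_\omega$ to both sides and use $V_i\le\sum_j|v_i^j|$. ∎

## APPENDIX C: PROOF OF THEOREM 1

Since $z-b\in\ker P$, we always have $z\in\mathcal Z$. If $w\in\mathcal Z$ and $g'$ has already been imposed, then $\langle g',P(w-z)\rangle=\langle g',w-z\rangle=0$. Two facts follow.

- The residuals $g=P(w-z)$ computed over the entire run are mutually orthogonal.
- Each residual vanishes on the currently inactive coordinates, because $g_i=\langle P_i,w-z\rangle$.

Define
$$v^j=\frac{z^j-z}{\tau_j},\qquad B_j=2\sum_{i\notin S_j}H(v^j_i),\qquad\Delta_j=\frac{\big|\|z^j\|_\omega-\|z\|_\omega\big|}{\delta\tau_j}.$$
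We analyze one stage, then bound the sum of the $B_j$, and finally count projections.

**Proposition 1.** At any time in stage $j$, let $K_j$ be the number of steps (c) made in that stage. The number of steps (a) and (b) in that stage is at most $4(B_j+\Delta_j+K_j)$. Every accepted point satisfies
$$\|w\|_\omega-\|z\|_\omega\le\delta\tau_j(1+2B_j).\tag{8}$$

*Proof:* The function $\Psi$ is convex and coercive. Let $\Phi=\min_{\mathcal Z}\Psi$, attained at $w^\circ$. Because $h_i\le2H$ off $S_j$,
$$0\le\Phi\le\Psi(z)\le\Delta_j+K_j+B_j.$$
Imposing a vector or decreasing $\ell$ cannot decrease $\Phi$. For the first claim it therefore suffices to show that each step (a) or (b) increases $\Phi$ by at least $1/4$.

Write $a=(w-z^j)/\tau_j$, and define $a^\circ,a'$ from $w^\circ,w'$ in the same way. Let $D(t',t)=H(t')-H(t)-H'(t)(t'-t)$. Taking $p=H'(t)+q$ in the definition of $H(t')$ gives
$$D(t',t)\ge q\,(t'-H'(t))-q^2/2\qquad\text{if }|H'(t)+q|\le3.\tag{9}$$
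In particular, $q=H'(t')-H'(t)$ gives $D(t',t)\ge\frac12(H'(t')-H'(t))^2$.

Replace each active $h_i$ by its tangent at $a_i^\circ$. This preserves the convexity of $\Psi$ and its directional derivatives at $w^\circ$, so $w^\circ$ remains a minimizer. Hence
$$\Psi(w')\ge\Phi+\sum_{i\text{ active}}D(a_i',a_i^\circ)\qquad(w'\in\mathcal Z).\tag{10}$$
Since $\Psi(w)\le\Phi+1/32$, it follows that
$$\sum_{i\text{ active}}\big(H'(a_i)-H'(a_i^\circ)\big)^2\le\tfrac1{16}.\tag{11}$$

In step (a), (11) gives $|a_i^\circ|>1$, so $\tilde H=H+\frac14$ near $a_i^\circ$. Thus $w^\circ$ is a local, and hence global, minimizer of the new objective on the old $\mathcal Z$. Its value is $\Phi+\frac14$.

In step (b), every active coordinate has $|a_i|\le\frac32$. By (11), these coordinates satisfy $H'(a_i^\circ)=a_i^\circ$ and $|a_i^\circ|\le\frac74$, and $a-a^\circ$ has Euclidean norm at most $\frac14$ on them. The unit vector $q=-g/\|g\|_2$ is supported on the active coordinates. For $w'$ in the new $\mathcal Z$ we have $\langle g,w-w'\rangle=\|g\|_2^2$. Therefore (9) and (10) give
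$$\Psi(w')-\Phi\ge\langle q,a'-a^\circ\rangle-\tfrac12\ge\frac{\|g\|_2}{\tau_j}-\tfrac34>\tfrac14 .$$

Finally, let $w$ be accepted, and suppose $\theta=(\|w\|_\omega-\|z\|_\omega)/(\delta\tau_j)>1$. Move from $w$ to $w+(z-w)/\theta$, which lies in the set over which $w$ was computed. The norm decreases by at least $\delta\tau_j$. Since $\|w\|_\omega>\ell+\delta\tau_j$, the first term of $\Psi$ decreases by at least $1$. By convexity and nonnegativity, the second term increases by at most $B_j/\theta$. Thus $1-B_j/\theta\le1/32$, so $\theta\le2B_j$. This proves (8). ∎

**Proposition 2.** Suppose that $z^0,\dots,z^s$ have been computed. Put $\nu=\sigma/(\mu\tau_s)$ and $Q_s=Q+\nu$. Then
$$\|v^s\|_\omega\le16Q_s,\qquad|S_s|\le24Q_s,\qquad\sum_{j=0}^sB_j\le288Q_s,\qquad\sum_{j=0}^s\Delta_j\le2400Q_s .$$

*Proof:* Let $W_i=\big(\sum_{j=0}^s(v_i^j)^2\big)^{1/2}$. Fix $i$ and put
$$d_l=(z_i^{l+1}-z_i^l)/\tau_l=\tfrac12v_i^{l+1}-v_i^l .$$
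Then $(\sum_{l<s}d_l^2)^{1/2}\le\frac32W_i$. In particular $W_i>\frac23$ on $S_s$, so $|S_s|\le\frac32\|W\|_\omega$.

Let $r$ be the largest $j\le s$ with $i\notin S_j$. Then $\sum_{l<r}d_l^2\le1$, and therefore $\sum_{l<r}d_l^2\le\frac32W_i$. For $j\le r$,
$$v_i^j=2^{j-r}v_i^r-f_j,\qquad f_j=\sum_{l=j}^{r-1}2^{j-l}d_l .$$
Young's convolution inequality gives $\sum_{j\le r}f_j^2\le4\sum_{l<r}d_l^2\le6W_i$. Consequently
$$\sum_{j\le r}H(v_i^j)\le\sum_{j\le r}\big(\tfrac12f_j^2+3\cdot2^{j-r}W_i\big)\le9W_i .$$
Summing over $i$ yields
$$\sum_{j=0}^sB_j\le18\|W\|_\omega.\tag{12}$$

We next bound $W$ in terms of the $B_j$. For $j\ge1$, the vector $\tau_jPv^j$ is the mean of $m$ orthogonal residuals of norm at most $2\tau_j$. Thus $\|Pv^j\|_2\le2/\sqrt m$, and $Pv^1,\dots,Pv^s$ are mutually orthogonal. Since $\Omega\le\mu^2m^3J$,
$$\sum_{j=1}^s|\langle u,v^j\rangle|\le\Big(\Omega\sum_{j=1}^s\|Pv^j\|_2^2\Big)^{1/2}\le2\mu Q.\tag{13}$$
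By (8) and convexity,
$$\|z^j\|_\omega-\|z\|_\omega\le\delta\tau_j(2+4B_{j-1}).\tag{14}$$
Apply (4) to $z^j$, divide by $\mu\tau_j$, and sum. Using (12)–(14), $J\le Q$ and $\sum_{j\le s}\tau_j^{-1}\le2\tau_s^{-1}$, we get
$$\sum_{j=1}^s\|v^j_{\Lambda^c}\|_\omega\le\frac{2J+72\|W\|_\omega}{300}+2Q+4\nu\le2.01Q+4\nu+\tfrac14\|W\|_\omega .$$
Now $\|v^0\|_\omega\le Q$, so Lemma 2 and (13) give
$$\|W\|_\omega\le Q+2\big(2.01Q+4\nu+\tfrac14\|W\|_\omega\big)+\sqrt{2\pi}\,Q\le8Q_s+\tfrac12\|W\|_\omega .$$
Hence $\|W\|_\omega\le16Q_s$, which proves the first three bounds.

For the last bound, $\Delta_0\le300Q$. For $j\ge1$, (4) and (14) give
$$\Delta_j\le2+4B_{j-1}+\big(|\langle u,v^j\rangle|+2\sigma/\tau_j\big)/\delta .$$
The total is at most $902Q+1200\nu+1152Q_s\le2400Q_s$. ∎

*Counting projections.* Consider any time during a stage $s\le J-1$. Call a step (c) of stage $j$ *deep* if
$$\|w\|_\omega\le\|z\|_\omega-2\sigma-\mu m\tau_j .$$
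For a deep step, (4) gives $\langle u,g\rangle\le-\mu m\tau_j$, while $\|g\|_2\le\tau_j$. By orthogonality and Bessel's inequality, the entire run contains at most $\Omega/(\mu m)^2\le Q$ deep steps.

A step (c) preceded by $t$ others in its stage has $\|w\|_\omega\le\|z^j\|_\omega-(t-1)\delta\tau_j$. Thus stage $j$ contains at most $2+\Delta_j+2\sigma/(\delta\tau_j)+300m$ steps (c) that are not deep. Altogether,
$$\sum_{j\le s}K_j\le303Q+1200\nu+2400Q_s\le3600Q_s .$$
Each pass of step 2 uses one projection, and there are at most $Q$ steps (d). Step 1 has used $|S_s|$ projections in total. By the two propositions, the number used so far is at most
$$\big(24+4(288+2400+3600)+3600+1\big)Q_s<2^{15}Q_s.\tag{15}$$

*The error.* Proposition 2 shows that every computed $z^s$ satisfies
$$\|z^s-z\|_\omega\le16\tau_sQ_s=\frac{16}\mu\big(2^{-s}R+\sigma\big).$$
If the output is $z^J$, this proves (5). If the budget $2^{16}Q$ is reached in stage $s$, then (15) forces $Q_s>2Q$, that is, $\sigma>2^{-s}R$. Again (5) follows. Finally, $Q\le\chi^{1/3}J^{2/3}+J$. ∎

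## APPENDIX D: PROOF OF THEOREM 2

We use two published results. Throughout, $c,C>0$ may change from line to line.

*Kashin's theorem* [24]. For each $\theta\in(0,1)$ there is $c_\theta>0$ such that, whenever $d'\le\theta n'$, some $d'$-dimensional subspace of $\mathbb R^{n'}$ satisfies $\|v\|_1\ge c_\theta\sqrt{n'}\|v\|_2$ for all its vectors. We call such a subspace *spread*.

*Rudelson–Vershynin bound* [25, Theorem 1.1]. For a standard Gaussian $d'\times d$ matrix with $d'\ge d$, and $t>0$,
$$\mathbb P\big\{\sigma_{\min}\le t(\sqrt{d'}-\sqrt{d-1})\big\}\le(Ct)^{d'-d+1}+e^{-cd'} .$$

We first construct a hard linear system whose dimension is proportional to the number of queries. The argument follows the hidden random matrix method [16], [14], applied here to the induced Ginibre ensemble [26].

**Proposition 3.** Let $d$ exceed a sufficiently large absolute constant, let $p$ be even with $2\le p\le d/100$, and fix a unit vector $\bar y\in\mathbb R^d$. There is a random invertible $d\times d$ matrix $B$ such that $\bar x=B^{-1}\bar y$ has the following properties.

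1) With probability at least $0.9$, both $\sigma_{\min}(B)\ge cp/d$ and $c\sqrt{d/p}\le\|\bar x\|_2\le C\sqrt{d/p}$ hold.

2) Let $\Pi$ be the orthogonal projector with kernel $\{[v;-Bv]:v\in\mathbb R^d\}$. If $\tilde x$ is computed from $T\le d/2-1$ products with $\Pi$, then $\|\tilde x-\bar x\|_2\ge e^{-800p}\|\bar x\|_2$ with probability at least $0.9$.

*Proof:* Let $\Gamma=[\Gamma_1;\Gamma_2]\in\mathbb R^{2d\times d}$ have density proportional to $|\det\Gamma_1|^p$ times the standard Gaussian density. Set $B=\Gamma_2^{-T}\Gamma_1^T$. Then $\Pi$ projects onto $\mathcal W=\operatorname{range}\Gamma$.

Let $\mathcal X=\mathbb R^d\times\{0\}$. Taking determinants in orthonormal bases, put
$$D=|\det(\Pi:\mathcal X\to\mathcal W)|=|\det\Gamma_1|\,/\det(\Gamma^T\Gamma)^{1/2}.$$
For a standard Gaussian matrix, the range is uniformly distributed and independent of the Gram matrix. Hence the law $\mathbb P$ of $\mathcal W$ has density proportional to $D^p$ with respect to the uniform law $\mathbb P_0$. Let $\mathcal Y=\mathcal X+\mathbb R[0;\bar y]$. Almost surely $D>0$, and $\mathcal Y\cap\mathcal W^\perp$ is spanned by $\zeta=[\bar x;-\bar y]$.

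*Step 1: the unexplored subspace.* Condition on the algorithm's random choices, and treat $[\tilde x;-\bar y]$ as query number $T+1$. After queries $q_1,\dots,q_t$, put
$$\mathcal U_t=\operatorname{span}\{\Pi q_i\},\qquad\mathcal V_t=\operatorname{span}\{q_i-\Pi q_i\},\qquad\mathcal L_t=(\mathcal U_t+\mathcal V_t)^\perp .$$
The action of $\Pi$ on $\mathcal U_t+\mathcal V_t$ is known, so we may take $q_{t+1}$ to be a unit vector in $\mathcal L_t$.

Orthogonal transformations of $\mathcal L_t$ preserve $\mathbb P_0$ and the first $t$ answers. By induction, almost surely $\dim\mathcal U_t=\dim\mathcal V_t=t$, and $\mathcal W=\mathcal U_t\oplus\mathcal W_t$. Given the answers, under $\mathbb P_0$ the subspace $\mathcal W_t$ is uniform of dimension $s=d-t$ in the $2s$-dimensional space $\mathcal L_t$.

Let $\zeta_t$ be the projection of $\zeta$ onto $\mathcal L_t$. Then $\|\tilde x-\bar x\|_2\ge\|\zeta_{T+1}\|_2$. The event $\zeta_t\ne0$ is determined by the answers, since it means $\mathcal Y\cap\mathcal V_t=\{0\}$. On this event define
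$$\theta_t=\zeta_t/\|\zeta_t\|_2,\qquad\phi_t=\langle\theta_t,q_{t+1}\rangle^2,\qquad\beta_t=\|q_{t+1}-\Pi q_{t+1}\|_2^2 .$$
Off this event put $\phi_t=0$ and $\beta_t=1$. Because $\zeta_t\perp\mathcal W$,
$$\|\zeta_{t+1}\|_2^2=(1-\phi_t/\beta_t)\|\zeta_t\|_2^2.\tag{16}$$

Now condition on the first $t\le T$ answers, with $\zeta_t\ne0$. Let $\mathcal X_t\subset\mathcal Y_t$ be the projections onto $\mathcal L_t$ of $\mathcal X\cap\mathcal U_t^\perp$ and $\mathcal Y\cap\mathcal U_t^\perp$. Since $D>0$ and $\mathcal Y\cap\mathcal V_t=\{0\}$, their dimensions are $s$ and $s+1$.

The map $\Pi$ sends $\mathcal X\cap\mathcal U_t^\perp$ into $\mathcal W_t$. By block triangularity, $D$ equals a factor determined by the answers times
$$D_t=|\det(\Pi:\mathcal X_t\to\mathcal W_t)|.$$
Thus, under $\mathbb P$, the conditional law of $\mathcal W_t$ is the uniform law reweighted by $D_t^p$.

*Step 2: the law of $\phi_t$.* Let $\eta$ be a unit normal to $\mathcal X_t$ in $\mathcal Y_t$. The kernel of $\Pi$ on $\mathcal Y_t$ is $\mathbb R\theta_t$. Factoring $\Pi|_{\mathcal X_t}$ through $\mathcal Y_t\cap\theta_t^\perp$ gives
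$$D_t=|\langle\eta,\theta_t\rangle|\,D',$$
where $D'$ is the product of the nonzero singular values of $\Pi|_{\mathcal Y_t}$.

Orthogonal transformations of $\mathcal Y_t$, extended by the identity, preserve the uniform law of $\mathcal W_t$ and the value of $D'$. They act transitively on the lines of $\mathcal Y_t$. So under $\mathbb P_0$ the line $\mathbb R\theta_t$ is uniform and independent of $D'$. Under $\mathbb P$ its density is therefore proportional to $|\langle\eta,\theta_t\rangle|^p$. Equivalently, it is distributed as the line spanned by
$$\sqrt{X_{p+1}}\;\eta+g,\tag{17}$$
where $g$ is an independent standard Gaussian vector in $\mathcal X_t$. Here and below, $X_r,X'_{r'}$ denote independent chi-square variables with the indicated degrees of freedom.

Choose a plane in $\mathcal Y_t$ containing $\eta$ and the projection of $q_{t+1}$ onto $\mathcal Y_t$. Projecting (17) onto this plane shows that $\phi_t$ is stochastically at most $X_{p+2}/(X_{p+2}+X'_{s-1})$. Since $s\ge d/2$ and $2\le p\le d/100$, the mean of this ratio and chi-square concentration give
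$$\mathbb E\phi_t\le4p/d,\qquad\mathbb P\{\phi_t>1/8\}\le Ce^{-cd}.\tag{18}$$

*Step 3: the law of $\beta_t$.* Write
$$\mathcal W_t=\mathbb R\big(\sqrt{1-\beta_t}\,q_{t+1}+\sqrt{\beta_t}\,h\big)\oplus\mathcal W',$$
where $\mathcal W'=\mathcal W_t\cap q_{t+1}^\perp$ and $h$ is a unit vector orthogonal to $q_{t+1}$ and $\mathcal W'$. Under $\mathbb P_0$, the variable $\beta_t$ has law $\mathrm{Beta}(s/2,s/2)$. By invariance under orthogonal maps fixing $q_{t+1}$, the pair $(h,\mathcal W')$ is independent of $\beta_t$ and has the same law as $(-h,\mathcal W')$.

A determinant is linear in each basis vector. Hence $D_t=|a\sqrt{1-\beta_t}+a'\sqrt{\beta_t}|$, where $a,a'$ depend only on $(h,\mathcal W')$, and replacing $h$ by $-h$ changes the sign of $a'$ alone. Since $p$ is even, averaging $D_t^p$ over $(h,\mathcal W')$ gives a nonnegative combination of the functions $\beta_t^j(1-\beta_t)^{p/2-j}$, $0\le j\le p/2$.

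Under $\mathbb P$, therefore, $\beta_t$ is a mixture of the laws $\mathrm{Beta}(s/2+j,(s+p)/2-j)$. Each is stochastically at least $X_s/(X_s+X'_{s+p})$, so
$$\mathbb P\{\beta_t<1/4\}\le Ce^{-cd}.\tag{19}$$

*Step 4: conclusion.* By (18), (19), Markov's inequality and a union bound, with probability at least $0.9$ we have $\sum_{t\le T}\phi_t\le200p$, and also $\phi_t\le1/8$ and $\beta_t\ge1/4$ for all $t\le T$. Then $1-\phi_t/\beta_t\ge e^{-8\phi_t}$, and (16) gives $\|\zeta_{T+1}\|_2\ge e^{-800p}\|\zeta\|_2$. This proves 2).

At $t=0$ we may take $\eta=[0;\bar y]$, so (17) shows that $\|\bar x\|_2^2$ is distributed as $X'_d/X_{p+1}$. This gives the bounds on $\|\bar x\|_2$ with probability at least $0.95$. The matrix $\Gamma_2$ is standard Gaussian. By the formula for the Wishart density, $\Gamma_1^T\Gamma_1$ is Wishart with $d+p$ degrees of freedom. Thus, with probability at least $0.95$, we have $\|\Gamma_2\|\le C\sqrt d$ and, by [25], $\sigma_{\min}(\Gamma_1)\ge cp/\sqrt d$. This proves 1). ∎

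*Choice of parameters.* Let $K=\min\{k,(\gamma^2nL^2)^{1/3}\}$ and $d=\lfloor c_1K\rfloor$, where $c_1\le1/2$ is a small constant depending on $\rho$. Let $p$ be the largest even integer not exceeding $\min\{L/1600,d/100\}$. With suitable constants in (6), $d$ is large, $p\ge2$, and $2d\le k\le M/8$. We have both $d^3\le c_1^3\gamma^2nL^2$ and $d\le c_1\gamma^2n$. Whichever term determines $p$, it follows that
$$d^{3/2}/p\le C\sqrt{c_1}\,\gamma\sqrt n.\tag{20}$$

*The sensing matrix.* Put $M_1=\lfloor M/2\rfloor$. Fix an orthogonal matrix $[E_1\ E_1']\in\mathbb R^{2d\times2d}$ such that $E_1$ has spread range. Fix $[E_2\ E_2']\in\mathbb R^{M_1\times2d}$ with orthonormal columns and spread range. Each of the four blocks has $d$ columns.

Also fix $A_2\in\mathbb R^{(M-M_1)\times(N-2d)}$ such that $[A_2\ I]$ has spread kernel. Such a matrix exists because an arbitrarily small perturbation makes a spread subspace a graph over the first $N-2d$ coordinates. Define
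$$A_1=E_2BE_1^T+E_2'E_1'^T,\qquad A=\operatorname{diag}(A_1,A_2),\qquad x=[E_1\bar x;0],\qquad e=0 .$$

The measurement $y=[E_2\bar y;0]$ is deterministic. The map $[v;w]\mapsto[E_1v;0;E_2w;0]$ is an isometry. The kernel of $\hat A$ is the sum of the image of $\ker\Pi$ under this isometry and a fixed subspace orthogonal to the isometry's range. So one product with $P$ can be simulated by one product with $\Pi$.

*Verification of the DNSP.* Assume the event in 1), so that $\sigma_{\min}(A_1)\ge cp/d$. Let $|S|\le2k$. For a null vector $v=[w;-A_1w]$ of the first block,
$$\|v_S\|_1\le\sqrt{2d}\,\|w\|_2+\sqrt{2k}\,\|A_1w\|_2\le C\,\frac{d^{3/2}/p+\sqrt k}{\sqrt n}\,\|v\|_1 .$$
For a null vector of the second block, $\|v_S\|_1\le C\sqrt{k/n}\,\|v\|_1$. By (6) and (20), both coefficients are at most $\gamma/2$ when $c_1$ is small. Adding the two blocks gives $\|v_S\|_1\le\gamma\|v_{S^c}\|_1$ on all of $\ker\hat A$.

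To pass to $F$, we argue as in [18]. Let $S$ index the $2k$ largest entries of a null vector $v\neq0$, and let $t$ be the least magnitude among them. The preceding inequality forces $t>0$. Monotonicity of $f(t)/t$ gives
$$F(v_S)\le\frac{f(t)}t\|v_S\|_1\le\gamma\frac{f(t)}t\|v_{S^c}\|_1\le\gamma F(v_{S^c}).$$
This $S$ is the worst case, so the DNSP holds. On the same event, $\|z\|_1\le\sqrt{2d}\,\|\bar x\|_2\le R$ for the deterministic radius $R=Cd/\sqrt p$.

*The contradiction.* Suppose that $T\le d/2-1$. Let $E_1\tilde x$ be a point of the range of $E_1$ nearest in $\ell_1$ to the first $2d$ coordinates of the output. With probability at least $0.45$, the event in 1) holds and the algorithm succeeds. Since the range of $E_1$ is spread, we then have
$$\|\tilde x-\bar x\|_2\le\frac{2\varepsilon R}{c\sqrt d}\le C\varepsilon\|\bar x\|_2<\sqrt\varepsilon\,\|\bar x\|_2\le e^{-800p}\|\bar x\|_2 .$$
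This contradicts 2). Therefore $T>d/2-1\ge cK$. ∎
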